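# Steady as She Goes: Temporal Liquid Democracy When Few Voters Change Their Minds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the temporal model of Liquid Democracy of Markakis and Papasotiropoulos, it is NP-hard to find a time-conscious and confluent delegation tree of maximum utility. Their exact algorithm, for retrospective trust, is exponential in the number of delegating voters. We ask whether the exponent can be charged only to the $k$ delegating voters who change their approvals or scores. The answer depends on how far back trust reaches. Under retrospective trust, we solve the problem in time $O^*(3^k)$. If every unchanging delegating voter trusts at least one round back, the problem is fixed-parameter tractable in $k$ plus the number of rounds. The second parameter is needed, since every fixed positive trust horizon gives NP-hardness for $k=2$. With horizon zero, the problem is NP-hard for $k=3$ and two rounds. As a by-product, finding a cheapest spanning arborescence with $k$ prescribed vertices at depth at least $\ell$ is fixed-parameter tractable in $k+\ell$.

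## 1 Introduction

Liquid Democracy lets a voter either cast a ballot or pass it to someone she trusts, who may pass it on again. Markakis and Papasotiropoulos [1] add a deliberation phase to this picture, during which approvals can be given and withdrawn. When the final approvals lead a ballot into a cycle or to an abstainer, a delegation rule may fall back on earlier ones. Two requirements govern this. A rule is *time-conscious* if a ballot is forwarded only along choices that its sender could observe and was willing to trust. It is *confluent* if each voter forwards everything along one approval.

If nothing changes during deliberation, an optimal outcome is a maximum-weight arborescence and can be found in polynomial time. In general the problem is NP-hard [1]. We study the elections in between, where the electorate is large but only a few of its members reconsider.

**Stable Voters and Revisers.** We call a delegating voter *stable* if she submits the same approvals and scores in every round, and a *reviser* otherwise. Guessing the revisers' choices does not reduce the problem to a static one. A reviser whose approval dates from an early round constrains her entire delegation path. That path may contain arbitrarily many stable voters, and redirecting them affects which delegations remain acyclic for everyone else.

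**How Far Back Trust Reaches.** Each voter declares a *trust horizon*, the number of past rounds in which she accepts her representative's choices. Under *retrospective trust* she accepts all of them. With shorter horizons, a late approval can be linked to an early one only through a sufficiently long chain of intermediaries. Thus the horizons of the stable voters matter, although their opinions never change.

### 1.1 Contribution

Let $k$ be the number of revisers and $L$ the number of rounds. We determine the complexity of optimal time-conscious and confluent delegation, parameterized by $k$ and by $k+L$, for each common trust horizon.

| Trust horizon | Parameter $k$ | Parameter $k+L$ |
|---|---|---|
| $0$ | NP-hard for $k=3$ | NP-hard for $k=3$, $L=2$ |
| fixed $\Delta\ge1$ | NP-hard for $k=2$ | FPT |
| retrospective | $O^*(3^k)$ | $O^*(3^k)$ |

Here FPT stands for fixed-parameter tractable, and $O^*$ hides factors polynomial in the input size. Both algorithms are deterministic and allow scores written in binary.

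The last row improves the $O^*(3^{|D|})$ algorithm of [1], where $D$ is the set of all delegating voters. We always have $k\le|D|$, and our running time is polynomial for any electorate with logarithmically many revisers.

The algorithm in the middle row is our main technical result. It needs only that stable voters have positive horizons, and these may vary between voters and rounds. We also show that the parameter cannot count withdrawals alone: the problem is NP-hard under retrospective trust even if just one voter ever withdraws anything.

### 1.2 Related Work

The model of [1] extends the ranked delegations of Brill et al. [2]. Optimal static delegations are arborescences, and the laminar dual of Edmonds and Fulkerson [3, 4] has been used to study them [5, 6]. The completion formula that we derive from this dual (Lemma 1) should be regarded as folklore. Reducing temporal trees to Steiner trees in a time-expanded graph is an idea from [7] and [1]. Our addition is to remove all stable voters from the terminal set without losing optimality.

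Temporal arborescences are also studied in [8, 9]. Bounded horizons correspond to the restless paths of Casteigts et al. [10]. For recent parameterized results on temporal paths and trees, see [11] and the survey [12]. We know of no earlier work that parameterizes weighted temporal trees by the number of vertices whose edges change. Related static problems are precedence-constrained arborescences [13] and two-level network design [14]. Theorem 1(c) is in the spirit of the hardness of the latter.

Our main algorithm borrows from work on long directed cycles and paths [15, 16] the idea that only the two ends of a long path need protection. Fomin et al. [17] treat several disjoint paths with a bound on their total length. We need a separate condition for each path, and we must also minimize the cost of a spanning tree containing the paths. We use representative families, which go back to Monien [18]; see also [19]. An algebraic construction for representable valuated matroids appears in [20]. Lemma 4 is an elementary construction for the laminar penalties that arise here.

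## 2 Temporal Liquid Democracy Elections

We recall the model of [1]. There are $n$ voters and rounds $[L]=\{1,\dots,L\}$. A *casting* voter $r\in C$ declares in some round $s_r$ that she will vote. In each round $t$, every other voter $v$ approves a set of voters, gives them positive integer scores, and states a horizon $\delta_v^t\in\{0,\dots,t-1\}$. She is *abstaining* if she approves nobody in round $L$, and *delegating* otherwise. The set of delegating voters is $D$.

Trust is *retrospective* if $\delta_v^t=t-1$ throughout. It has *common horizon* $\Delta$ if $\delta_v^t=\min\{t-1,\Delta\}$ throughout. *Borda scores* give $1$ to a voter's least preferred group of approved voters, $2$ to the next group, and so on.

**Temporal Graphs.** An approval of $u$ by $v\in D$ that keeps the score $w(e)$ during a maximal interval $\tau(e)$ is an edge $e=(v,u)$. Each casting voter $r$ has a single edge, which goes to a root $\triangledown$ and has interval $[s_r,L]$. Abstainers take no part in a confluent outcome, so we delete them and their incident edges.

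A path with edges $e_i=(v_i,v_{i+1})$ is *time-conscious* if there are instants $t_i\in\tau(e_i)$ with
$$t_i-\delta_{v_i}^{t_i}\le t_{i+1}\le t_i .$$
A *solution* selects one outgoing edge for each voter in $C\cup D$, so that these edges form a tree directed towards $\triangledown$ in which every path to $\triangledown$ is time-conscious. As in [1], confluence is a condition on edges. Two paths sharing an edge may use different instants of its interval.

> **RESOLVE-DELEGATION** (time-conscious and confluent)
>
> **Instance:** A temporal election as above.
>
> **Goal:** Find a solution maximizing the total score of the delegating voters' edges, or report that none exists.

Let $W$ be the largest score. We equivalently minimize the cost $c(e)=W-w(e)$, where edges into $\triangledown$ cost $0$.

**Stable Voters.** Let $U$ be the set of stable voters and $R=D\setminus U$ the set of revisers, with $k=|R|$. Every edge out of $U$ has interval $[1,L]$. Casting voters are not counted in $k$, whenever they declare. We call the members of $C\cup R$ *anchors*. We assume that every stable voter can reach an anchor, since otherwise there is no solution.

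**Available Instants.** For an edge $e=(v,u)$ with $v\in D$, and for $F\subseteq[L]$, put
$$g_e(F)=\{t\in\tau(e): F\cap[t-\delta_v^t,t]\ne\emptyset\}.$$
For a walk $P=e_1\cdots e_m$, put $g_P=g_{e_1}\circ\dots\circ g_{e_m}$. These maps are monotone and preserve unions. If $g_e(F)$ is nonempty, its minimum is at least $\min F$. If $v$ is stable, then $g_e(F)\supseteq F$.

In a tree $T$ directed towards $\triangledown$, define $F_T(r)=[s_r,L]$ for $r\in C$, and $F_T(v)=g_e(F_T(u))$ for each other edge $e=(v,u)$ of $T$. The path of $v$ is time-conscious exactly when $F_T(v)\ne\emptyset$. Stable voters preserve nonemptiness, so

$$T\text{ is time-conscious}\iff F_T(x)\neq\emptyset\text{ for every reviser }x\text{ in }T. \tag{1}$$

**Example.** Take two rounds and retrospective trust. Ann declares that she will vote in round 1, and Ben does so in round 2. The stable voters Pia and Quinn give each other score 3. Pia also gives Ben score 2, and Quinn gives Ann score 1. The best outcome is Quinn → Pia → Ben.

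Now add Rex, who approves Pia in round 1 and only an abstainer in round 2. His ballot must travel entirely in round 1, so the only solution is Rex → Pia → Quinn → Ann. One reviser has changed the delegation of both stable voters.

## 3 Computational Complexity with Few Revisers

We begin with the limits of the parameter. Proofs omitted from this section are in Appendix A.

**Theorem 1.**

(a) *With common horizon $0$, deciding whether a solution exists is NP-hard for $k=3$ and $L=2$.*

(b) *For every fixed common horizon $\Delta\ge1$, deciding whether a solution exists is NP-hard for $k=2$.*

(c) *With retrospective trust, $L=2$ and Borda scores, RESOLVE-DELEGATION is NP-hard even if only one delegating voter ever withdraws an approval or lowers a score.*

(d) *With retrospective trust, $L=2$ and Borda scores, it is also NP-hard if no delegating voter ever adds an approval or raises a score.*

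*Proof of (a) and (b).* All scores are $1$. A voter said to approve someone "only in round 1" approves an abstainer afterwards, so that she remains a delegating voter.

(a) It is NP-hard to decide whether a digraph has vertex-disjoint paths from $a_1$ to $b_1$ and from $a_2$ to $b_2$ [21]. We may assume that every vertex reaches $b_1$ or $b_2$. Make each vertex a stable voter who approves her out-neighbours. Add casting voters $r_1,r_2$ with $s_{r_i}=i$, and three revisers:

- $x_0$ approves $r_1$ only in round 1;
- $x_1$ approves $a_1$ only in round 1;
- $x_2$ approves $a_2$ only in round 2.

In addition, $b_1$ always approves $x_0$, and $b_2$ always approves $r_2$.

In any tree, a stable voter has $F_T=\{1\}$ if her path passes through $x_0$, and $F_T=\{2\}$ if it ends at $r_2$. By (1), a tree is a solution exactly when $a_1$ leads to $x_0$ and $a_2$ leads to $r_2$. These two paths are then disjoint. Conversely, two disjoint paths extend to such a tree.

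(b) We reduce from Hamiltonian $a$–$b$ path in a digraph with $N$ vertices, all of which reach $b$. Set $L=(N+1)\Delta+1$ and make the vertices stable voters as before. A reviser $x_0$ approves, only in round 1, a voter who casts from round 1. Voter $b$ always approves $x_0$. A reviser $x_1$ approves $a$ only in round $L$.

If the path of $a$ contains $d$ stable voters, then $F_T(a)=[1,1+d\Delta]$. Hence $F_T(x_1)\neq\emptyset$ exactly when $1+d\Delta\ge L-\Delta$, that is, when $d=N$. ∎

We turn to retrospective trust. Suppose that we had fixed the revisers' paths. The remaining voters could then be attached by Edmonds' algorithm, but the cost of doing so would depend on the paths chosen. The dual of the static problem on $U$ describes this dependence exactly. It consists of a laminar family $\mathcal L$ of sets of stable voters, with prices $y_S\ge0$, and it defines reduced costs
$$\bar c(e)=c(e)-\sum_{S\in\mathcal L:\ e\text{ leaves }S}y_S\ \ge 0 .$$
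We show that it suffices to connect the revisers as cheaply as possible under $\bar c$.

> **Procedure 1.** *An optimal rule for retrospective trust.*
>
> 1. Compute $\mathcal L$, $y$ and $\bar c$ for $U$.
> 2. Build a digraph $\Gamma$ on $\triangledown$ and the nodes $(v,t)$, for $v\in C\cup D$ and $t\in[L]$, with:
>    - *waiting arcs* $(v,t)\to(v,t-1)$ of cost $0$;
>    - an arc $(v,t)\to(u,t)$ of cost $\bar c(e)$ for each edge $e=(v,u)$ with $v\in D$ and each $t\in\tau(e)$;
>    - an arc $(r,t)\to\triangledown$ of cost $0$ for each $r\in C$ and $t\ge s_r$.
> 3. Find a cheapest tree in $\Gamma$ connecting the terminals $(x,L)$, $x\in R$, to $\triangledown$.
> 4. Convert it into a solution as in Appendix A.3.

**Theorem 2.** *Under retrospective trust, the minimum cost of a solution equals $\sum_S y_S$ plus the cost of the tree in Step 3, and a solution exists exactly when that tree does. Hence RESOLVE-DELEGATION is solvable in time $O^*(3^k)$, and in time $O^*(2^k)$ for polynomially bounded scores.*

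The proof takes shortcuts inside the sets of $\mathcal L$. With bounded horizons this can destroy feasibility, as Theorem 1(b) suggests. However, if horizons are positive, then $L$ consecutive stable voters bridge any gap in time. A shortcut is therefore harmless if it preserves either the first $L$ stable voters of one path or the last $L$ of the path that it joins. This leads to our main result.

**Theorem 3.** *Suppose that $\delta_v^t\ge1$ for every stable voter $v$ and every $t\ge2$. Then RESOLVE-DELEGATION is solvable in time*
$$O^*\big(2^{O(k^2L\log(kL)+kL^2)}\big).$$

The revisers' horizons are unrestricted. The algorithm has the following outline, with details in Appendix A.4.

> **Procedure 2.** *An optimal rule for positive horizons.*
>
> 1. Guess a set of available instants for each reviser, and an order of the anchors.
> 2. If all revisers are served, attach the remaining stable voters by Edmonds' algorithm.
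> 3. Otherwise, compute a short list of trees, each connecting some unserved revisers to one anchor through unused stable voters.
> 4. For each listed tree, fix its edges and continue from Step 2.
> 5. Return the cheapest solution found.

The listed trees can be arbitrarily large, but their number depends only on $k$ and $L$.

Theorem 3 also has a static consequence. Its special case with one prescribed vertex and zero costs is the long directed $(s,t)$-path problem, for which [16] gives a faster algorithm.

**Corollary 4.** *Given a rooted digraph with nonnegative integer costs and $k$ prescribed non-root vertices, finding a cheapest spanning in-arborescence in which all prescribed vertices have depth at least $\ell$ is fixed-parameter tractable in $k+\ell$.*

*Proof.* We may assume that all vertices reach the root. Use $L=\ell+1$, common horizon $1$, and scores equal to a large constant minus the costs. The root becomes the voter $x_0$ of Theorem 1(b). Prescribed vertices approve their out-neighbours only in round $L$, and all other vertices do so in every round.

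Consider a prescribed vertex at depth $d$ with no prescribed ancestor. Its parent has $F_T=[1,\min\{d,L\}]$, so its path is time-conscious exactly when $d\ge\ell$. If this holds, all its descendants have $L\in F_T$ and depth greater than $\ell$. Solutions therefore correspond to the required arborescences, and there are at most $k+1$ revisers. ∎

## 4 Conclusions

Under retrospective trust, the exponential cost of resolving delegations can be charged entirely to the voters who change their minds. Under positive horizons it can be charged to these voters and the number of rounds. Under horizon zero, no such bound holds unless P = NP.

We do not claim that our running times are optimal. For a common horizon $\Delta\geq 1$, it is open whether the problem is fixed-parameter tractable in $k+\lceil L/\Delta\rceil$, which would unify the two algorithms. One could also study a stricter form of confluence, in which each voter uses one instant for all the ballots she forwards. Theorem 2 is unaffected, because each voter can use her earliest available instant. Our proof of Theorem 3 does not cover that variant.

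## References

[1] E. Markakis, G. Papasotiropoulos. As time goes by: Adding a temporal dimension towards resolving delegations in liquid democracy. arXiv:2307.12898, 2023.

[2] M. Brill, T. Delemazure, A.-M. George, M. Lackner, U. Schmidt-Kraepelin. Liquid democracy with ranked delegations. AAAI, 2022.

[3] J. Edmonds. Optimum branchings. *J. Res. Nat. Bur. Standards* 71B, 1967.

[4] D. R. Fulkerson. Packing rooted directed cuts in a weighted directed graph. *Math. Programming* 6, 1974.

[5] M. Utke, U. Schmidt-Kraepelin. Anonymous and copy-robust delegations for liquid democracy. NeurIPS, 2023.

[6] G. Tyrovolas, A. Constantinescu, E. Elkind. Unravelling expressive delegations: Complexity and normative analysis. arXiv:2312.11932, 2023.

[7] S. Huang, A. W.-C. Fu, R. Liu. Minimum spanning trees in temporal graphs. SIGMOD, 2015.

[8] T. Ito et al. Reconfiguration of time-respecting arborescences. arXiv:2305.07262, 2023.

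[9] D. Bubboloni, C. Catalano, A. Marino, A. Silva. On computing optimal temporal branchings and spanning subgraphs. arXiv:2312.11390, 2023.

[10] A. Casteigts, A.-S. Himmel, H. Molter, P. Zschoche. Finding temporal paths under waiting time constraints. *Algorithmica* 83, 2021.

[11] C. Komusiewicz, D. Majumdar, N. Morawietz, F. Sommer. Restless paths, spanning trees, and exploration in nearly temporally acyclic graphs. arXiv:2612.39701, 2026.

[12] K. Meeks. Techniques for taming temporal graphs. arXiv:2612.11340, 2026.

[13] X. Chou, M. Dell'Amico, J. Jamal, R. Montemanni. Precedence-constrained arborescences. arXiv:2208.02327, 2022.

[14] A. Balakrishnan, T. Magnanti, P. Mirchandani. Modeling and heuristic worst-case performance analysis of the two-level network design problem. *Management Science* 40, 1994.

[15] H. Gabow, S. Nie. Finding a long directed cycle. *ACM Trans. Algorithms* 4, 2008.

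[16] F. Fomin, D. Lokshtanov, F. Panolan, S. Saurabh, M. Zehavi. Long directed $(s,t)$-path: FPT algorithm. *Inform. Process. Lett.* 140, 2018.

[17] F. Fomin, P. Golovach, T. Korhonen, K. Simonov, G. Stamoulis. Fixed-parameter tractability of maximum colored path and beyond. arXiv:2207.07449, 2022.

[18] B. Monien. How to find long paths efficiently. *Ann. Discrete Math.* 25, 1985.

[19] F. Fomin, D. Lokshtanov, F. Panolan, S. Saurabh. Efficient computation of representative families with applications in parameterized and exact algorithms. *J. ACM* 63, 2016.

[20] Parameterized tractability of Euclidean $k$-Steiner tree. arXiv:2612.24457, 2026.

[21] S. Fortune, J. Hopcroft, J. Wyllie. The directed subgraph homeomorphism problem. *Theoret. Comput. Sci.* 10, 1980.

[22] M. Garey, D. Johnson. *Computers and Intractability*. Freeman, 1979.

[23] S. Dreyfus, R. Wagner. The Steiner problem in graphs. *Networks* 1, 1971.

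[24] J. Nederlof. Fast polynomial-space algorithms using inclusion-exclusion. *Algorithmica* 65, 2013.

[25] M. Jones, D. Lokshtanov, M. S. Ramanujan, S. Saurabh, O. Suchý. Parameterized complexity of directed Steiner tree on sparse graphs. arXiv:1210.0260, 2012.

---

# Technical Appendix

## A Proofs Omitted from Section 3

### A.1 Proof of Theorem 1(c) and (d)

(c) Given a digraph, vertices $a,b$, and $m$ disjoint pairs of vertices, it is NP-hard to decide whether some $a$–$b$ path contains at most one vertex of each pair [22, problem GT54]. We may assume that $b$ is in no pair.

Let $b$ cast from round 1. Every other vertex approves her out-neighbours with score 1 in round 1. In round 2 she keeps these approvals and also approves $b$ with score 1. If she belongs to a pair, then in round 2 she gives her partner score 2. A further voter $x$ approves $a$ only in round 1. The scores are Borda scores, and only $x$ withdraws anything.

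At most one member of each pair can use an edge of score 2, since otherwise there is a cycle. So the utility is at most $|D|+m$. The path of $x$ lies entirely in round 1. It therefore follows an $a$–$b$ path of the digraph and uses no edge of score 2. If the utility is $|D|+m$, then each pair has a member off this path.

Conversely, given a suitable path, route $x$ along it. In each pair, let one member off the path delegate to her partner. Let all remaining voters delegate to $b$ in round 2. This is a solution of utility $|D|+m$.

(d) Take a Set Cover instance with $q$ elements and $m$ sets. Add casting voters $r_1,r_2$ with $s_{r_i}=i$. Each set is a stable voter who gives $r_i$ score $i$. In round 1, each element approves an abstainer and the sets containing it, all with score 1. In round 2 it approves only the abstainer.

An element can delegate to a set exactly when that set delegates to $r_1$. Hence the optimal utility is $q+2m$ minus the size of a smallest cover. ∎

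### A.2 Completing a Partial Solution

Fix $U'\subseteq U$. We use the following output of Edmonds' algorithm [3, 4], applied with all vertices outside $U'$ regarded as the root. In polynomial time one obtains a laminar family $\mathcal L$ of nonempty subsets of $U'$, containing all singletons, and integers $y_S\ge0$. Call an edge *tight* if $\bar c(e)=0$. Then:

- **(D1)** $\bar c(e)\ge0$ for every edge $e$.
- **(D2)** Every $S\in\mathcal L$ is strongly connected by tight edges inside $S$.
- **(D3)** Every vertex of $U'$ has a tight path out of $U'$.

An edge set $K$ is *closed* if it has at most one edge out of each vertex, and following $K$ from any vertex of $U'$ incident with $K$ leads out of $U'$. A *completion* of $K$ is a closed set $K\cup J$, where $J$ has exactly one edge out of each vertex of $U'$ not incident with $K$.

A vertex set *meets* $K$ if it contains an endpoint of an edge of $K$. Put
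$$y_{\rm tot}=\sum_{S\in\mathcal L}y_S,\qquad \varphi(K)=c(K)-\sum_{S\in\mathcal L:\ S\text{ meets }K}y_S .$$

**Lemma 1.** *For closed $K$, one can find in polynomial time a completion $K\cup J$ such that $J$ is tight, leaves no set of $\mathcal L$ that meets $K$, and leaves every other set of $\mathcal L$ exactly once. This completion is a cheapest one, and it costs $y_{\rm tot}+\varphi(K)$.*

*Proof.* Let $Z$ be the set of vertices of $U'$ incident with $K$. While $Z\ne U'$, choose a tight edge $(v,u)$ with $v\in U'\setminus Z$ as follows, and add $v$ to $Z$.

- If some set of $\mathcal L$ meets both $Z$ and $U'\setminus Z$, take a minimal such set. By (D2), choose the edge inside it with $u\in Z$.
- Otherwise, by (D3), choose the edge with $u\in Z$ or $u\notin U'$.

The chosen edge leaves every set that contains $v$ and misses the current $Z$. It leaves no set that meets the current $Z$. In the first case this follows from laminarity and minimality. In the second case no such set contains $v$.

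Thus $J$ has the stated properties, and $c(J)=\sum_{S\text{ misses }K}y_S$. In any completion, each set missing $K$ is left by an added edge. By (D1), no completion is cheaper. ∎

In particular, **$\varphi$ is monotone**: if $K_1\subseteq K_2$ are closed and differ only in edges out of $U'$, then $\varphi(K_1)\le\varphi(K_2)$. Indeed, every completion of $K_2$ is a completion of $K_1$.

### A.3 Proof of Theorem 2

We use Appendix A.2 with $U'=U$.

**From a solution to a Steiner tree.** Let $T$ be a solution and put $t(v)=\min F_T(v)$. For each edge $(v,u)$ of $T$, take its arc in $\Gamma$ at time $t(v)$. Also take all waiting arcs. Since $t(u)\le t(v)$, these arcs connect every terminal to $\triangledown$. Their cost is $\bar c(T)$. This is at most $c(T)-y_{\rm tot}$, because $T$ leaves every set of $\mathcal L$.

**From a Steiner tree to a solution.** Let $Q$ be a tree in $\Gamma$ connecting the terminals to $\triangledown$. Order its nodes by time, breaking ties by distance to $\triangledown$ in $Q$. Every arc of $Q$ leads to an earlier node or to $\triangledown$.

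For each voter $v$ occurring in $Q$, let $(v,t_v)$ be her first node. Its outgoing arc is not a waiting arc, so it comes from an edge $e_v$ with $t_v\in\tau(e_v)$. The head of $e_v$ is $\triangledown$ or a voter with an earlier first node.

We process these voters in the order of their first nodes, growing a tree $K$ directed towards $\triangledown$. After processing $v$, the following invariants hold:

- $K$ contains all processed voters.
- Each voter $u$ of $K$ has $F_K(u)\ne\emptyset$ and $\min F_K(u)\le t_v$.
- $\varphi(K)$ is at most the sum of $\bar c(e_u)$ over the processed voters $u$.

If $v$ is already in $K$, we do nothing. Otherwise there are two cases.

*Case 1: no set of $\mathcal L$ contains $v$ and meets $K$.* Add $e_v$. Its head is in $K$, so it leaves every set containing $v$. These are exactly the newly met sets, so $\varphi$ increases by $\bar c(e_v)$. Retrospective trust gives $t_v\in F_K(v)$.

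*Case 2: some $S\in\mathcal L$ contains $v$ and meets $K$.* Take $J$ from Lemma 1 and add its path from $v$ to $K$. This path stays in $S$, so it consists of stable voters. They inherit the earliest instant of its endpoint. Moreover $\varphi(K\cup J)=\varphi(K)$, so by monotonicity $\varphi$ does not increase.

At the end, $K$ contains all revisers. Add the missing casting edges and complete by Lemma 1. By (1) the result is a solution. Its cost is at most $y_{\rm tot}$ plus the cost of $Q$. Together with the first direction, this proves the equality in the theorem.

**Running time.** Directed Steiner Tree with $k$ terminals is solvable in time $O^*(3^k)$ by the Dreyfus–Wagner recurrence [23]. With unit costs it is solvable in time $O^*(2^k)$ [24, 25]. If $W$ is polynomially bounded, replace each arc of cost $b$ by a path of $b\,|V(\Gamma)|+1$ unit arcs. This preserves optimality and gives the second bound. ∎

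### A.4 Proof of Theorem 3

The case $k=0$ follows from Lemma 1, so assume $k\ge1$. Identify casting voters who declare in the same round, keeping any parallel edges. There are now at most $k+L$ anchors.

#### Plans and skeletons

A *plan* consists of a nonempty set $F_x\subseteq[L]$ for every reviser $x$, and a linear order $\prec$ on the anchors. We put $F_r=[s_r,L]$ for casting voters, and require $\min F_r$ to be nondecreasing along $\prec$. There are at most $2^{kL}(k+L)!$ plans.

A *route* of a reviser $x$ is a walk $P$ from $x$ to an anchor $r$ whose inner vertices are all stable. It is *good* if $r\prec x$ and $g_P(F_r)\supseteq F_x$. A *skeleton* is a union of good routes, one for each reviser, with at most one edge out of each vertex.

Every completion of a skeleton, together with the casting edges, is a solution $T$. It is acyclic because routes descend in $\prec$. Induction along $\prec$ gives $F_T(x)\supseteq F_x$, so (1) applies.

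Conversely, every solution $T$ arises in this way. Take $F_x=F_T(x)$, and order the anchors by $\min F_T$, breaking ties by depth in $T$. It therefore suffices to find a cheapest completed skeleton for each plan. Fix a plan from now on.

The next lemma is the only place where we use positive horizons.

**Lemma 2.** *Let $P$ be a good route of $x$ ending at $r$. Let $P'$ be a route of $x$ with the same first edge, with at least $L$ inner vertices, and ending at some $r'\preceq r$. Then $P'$ is good.*

*Proof.* For an edge $f$ out of a stable voter, $g_f(F)$ contains $F$ and also $t+1$ for each $t\in F\setminus\{L\}$. Write $P=eQ$ and $P'=eQ'$. Since $Q'$ has at least $L$ such edges,
$$g_{Q'}(F_{r'})=[\min F_{r'},L]\supseteq[\min F_r,L]\supseteq g_Q(F_r).$$
Apply $g_e$ to both sides, and note that $r'\preceq r\prec x$. ∎

#### Subproblems and branches

A *subproblem* $(U',I)$ has $U'\subseteq U$ and $I\subseteq R$. Its skeletons consist of good routes for the revisers in $I$, with inner vertices in $U'$. It asks for a cheapest completed skeleton, where completion refers to $U'$. Fix a subproblem with $I\ne\emptyset$, and compute $\mathcal L$, $y$ and $\varphi$ for $U'$. Until the final recursion, "stable vertex" means a vertex of $U'$.

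We regard each reviser as two vertices, one with her outgoing edges and one with her incoming edges. A skeleton is then a forest of in-trees whose leaves are revisers and whose roots are anchors. Its *last component* is the tree with the $\prec$-largest root.

We break ties so as to favour edges inside small sets of $\mathcal L$. Put $N=n+1$. The *level* $h(e)$ of an edge is the size of the smallest set of $\mathcal L$ containing both its ends, or $N$ if there is none. Define
$$\sigma(e)=N^{h(e)},\qquad \varepsilon=\Big(1+\sum_e\sigma(e)\Big)^{-1},\qquad \Phi(K)=\varphi(K)+\varepsilon\,\sigma(K).$$
These numbers have polynomially many bits. A skeleton is *optimal* if it minimizes $\Phi$. Since $\varphi$ is integral, an optimal skeleton also minimizes $\varphi$, and so has a completion of minimum cost.

A *branch* is an in-tree with at least one edge. Its leaves are revisers in $I$, its root is a stable vertex or an anchor, and its other vertices are stable. A *branch of a skeleton $K$* consists of some edges of $K$ entering a common vertex, together with all edges of $K$ that lead to them.

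The *front* $H(B)$ of a branch $B$ consists of its non-root stable vertices that are among the first $L$ stable vertices on the path from some leaf. Thus $|H(B)|\le kL$.

For branches with root $u$, let $\mathcal L_u=\{S\in\mathcal L:u\notin S\}$, and define
$$\alpha(B)=c(B)+\varepsilon\sigma(B)-\sum_{S\in\mathcal L_u:\ S\text{ meets }B}y_S,\qquad
\lambda(Y,Z)=\sum_{S\in\mathcal L_u:\ S\text{ meets }Y\text{ and }Z}y_S .$$
Suppose that $B$ is a branch of $K$ and $K'=K\setminus B$. Then $K'$ is closed, and every set of $\mathcal L$ containing $u$ meets $K'$. Hence
$$\Phi(K)=\Phi(K')+\alpha(B)+\lambda(B,K'). \tag{2}$$

#### Exchanging a branch

The next lemma shows that a replacement branch has to be checked against only boundedly many vertices of the rest of the skeleton.

**Lemma 3.** *Let $K$ be an optimal skeleton, and let $B$ be a branch of its last component with root $u$. Put $K'=K\setminus B$. Let $X$ be the set of stable vertices of $K'$ whose path to an anchor in $K'$ contains fewer than $L$ stable vertices, so that $|X|\le kL$. Let $\hat B$ be a branch with the same root and leaves as $B$ such that:*

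1. *for each leaf, its path in $\hat B$ followed by the path of $u$ in $K'$ (empty if $u$ is an anchor) is a good route;*
2. *$H(\hat B)\cap X=\emptyset$;*
3. *$\alpha(\hat B)+\lambda(H(\hat B),X)\le\alpha(B)+\lambda(H(B),X)$.*

*Then $K'\cup\hat B$ is an optimal skeleton, and $\hat B$ is a branch of its last component.*

*Proof.* Write $H=H(\hat B)$ and
$$\theta=\Phi(K')+\alpha(\hat B)+\lambda(H,X).$$
By condition 3 and (2), we have $\theta\le\Phi(K)$.

Call $S\in\mathcal L_u$ *loose* if it meets both $\hat B$ and $K'$, but does not meet both $H$ and $X$. By condition 2, any stable vertex other than $u$ that lies in both $\hat B$ and $K'$ forms a loose singleton.

Suppose that no set is loose. Then $\hat B$ and $K'$ share no stable vertex except possibly $u$. By condition 1, $K'\cup\hat B$ is a skeleton, and it has the same roots as $K$. Also $\lambda(\hat B,K')=\lambda(H,X)$. By (2) its value is $\theta\le\Phi(K)$, and we are done.

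Suppose now that some set is loose. We construct a skeleton of value less than $\theta$, which is a contradiction.

Let $S_1,\dots,S_m$ be the maximal loose sets. They are disjoint. Let $Z$ be their union, so $u\notin Z$. Apply Lemma 1 to $K'$ to obtain $J$. Let $J_Z$ and $B_Z$ be the edges of $J$ and of $\hat B$, respectively, with tails in $Z$. Put
$$K^+=K'\cup J_Z\cup(\hat B\setminus B_Z).$$
Each vertex has at most one outgoing edge in $K^+$. Every $S_i$ meets $K'$, so $J$ leads from any vertex of $S_i$ to $K'$ without leaving $S_i$. From a vertex of $\hat B$ outside $Z$, the edges of $\hat B$ lead to $Z$ or to $u$. Hence $K^+$ is closed.

*All routes in $K^+$ are good.* Revisers who are not leaves of $B$ keep their routes. Let $x$ be a leaf of $\hat B$. If her path in $\hat B$ avoids $Z$, condition 1 applies. Otherwise let $z\in S_i$ be its first vertex in $Z$. Her route in $K^+$ follows $\hat B$ to $z$, enters $K'$ inside $S_i$, and then follows $K'$.

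- If $z\notin H$, then at least $L$ stable vertices precede $z$ on this route.
- If $z\in H$, then $S_i$ misses $X$, so the part of the route in $K'$ has at least $L$ stable vertices.

The route has the same first edge as the good route in condition 1. It ends at an anchor no later in $\prec$, because $B$ lies in the last component. By Lemma 2 it is good.

*The value of $\varphi$.* Let $\mathcal I$ be the family of sets of $\mathcal L$ contained in some $S_i$. The edges of $J_Z$ are tight and leave only sets of $\mathcal I$. By Lemma 1,
$$c(J_Z)=\sum_{S\in\mathcal I:\ S\text{ misses }K'}y_S .$$
The stable vertices of $K^+$ are those of $K'$, $\hat B$ and $Z$. A set outside $\mathcal I$ that meets $Z$ contains some $S_i$, and so already meets $K'$. Let $\beta$ be the total price of the sets outside $\mathcal I$ that meet $\hat B$ and miss $K'$. Then
$$\varphi(K^+)=\varphi(K')+c(\hat B)-c(B_Z)-\beta. \tag{3}$$

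Let $\gamma$ be the total price of the sets in $\mathcal I$ that meet $\hat B$. Each of them misses $u$, so it is left by an edge of $B_Z$. By (D1), $c(B_Z)\ge\gamma$.

A set of $\mathcal L_u$ that meets $\hat B$, but not both $H$ and $X$, is either loose or misses $K'$. It is therefore counted in $\gamma$ or in $\beta$. Hence
$$\alpha(\hat B)+\lambda(H,X)\ \ge\ c(\hat B)+\varepsilon\sigma(\hat B)-\gamma-\beta .$$
Together with (3), this gives
$$\varphi(K^+)+\varepsilon\big(\sigma(K')+\sigma(\hat B)\big)\le\theta. \tag{4}$$

*The tie-breaking term.* For each $i$, some edge of $B_Z$ leaves $S_i$, and its level is at least $|S_i|+1$. Fewer than $N$ edges of $J_Z$ have their tail in $S_i$, and each has level at most $|S_i|$. Thus $\sigma(J_Z)<\sigma(B_Z)$, and (4) yields $\Phi(K^+)<\theta$.

Finally, delete from $K^+$ all edges that lie on no reviser's route. The result is a skeleton. By monotonicity of $\varphi$, its value is at most $\Phi(K^+)<\theta\le\Phi(K)$, contradicting the optimality of $K$. ∎

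#### Shortening a list of branches

We do not know $X$ in advance. The following lemma keeps a best candidate for every possible $X$.

**Lemma 4.** *Let $\mathcal F$ be a laminar family with nonnegative weights, and let $\mu(Y,Z)$ be the total weight of its sets that meet both $Y$ and $Z$. Let $p\geq 1$. Consider a nonempty list of items $B$, each with a number $\alpha(B)$ and a set $H(B)$ of size at most $p$. In time $O^*((2p)^{O(p)})$ one can find a sublist of size $(2p)^{O(p)}$ that contains a minimizer of $\alpha(B)+\mu(H(B),X)$ for every set $X$ with $|X|\le p$.*

*Proof.* We build a search tree of depth $2p$. Its nodes are pairs $(Z,Y)$ of sets, and its root is $(\emptyset,\emptyset)$.

At a node $(Z,Y)$, consider the items with $H(B)\cap Y=\emptyset$, and stop if there are none. Otherwise select one that minimizes $\alpha(B)+\mu(H(B),Z)$, and put it in the sublist. If the depth is below $2p$, create these children:

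- $(Z\cup\{z\},Y)$ for each $z\in H(B)$;
- $(Z,Y\cup S_{zz'})$ for each $z\in H(B)$ and $z'\in Z$, where $S_{zz'}$ is the smallest set of $\mathcal F$ containing both, if there is one.

Each node has at most $2p^2$ children, which gives the bounds on size and time. Note that $Y$ is always a union of sets of $\mathcal F$ that meet $Z$.

Fix $X$ and a minimizer $B^*$ for it, and write $H^*=H(B^*)$. Call a set of $\mathcal F$ *free* if it misses $H^*$. Let $\mathcal M$ be the family of maximal free sets that meet $X$. These are disjoint, so $|\mathcal M|\le p$. Call a node *consistent* if $Y\cap H^*=\emptyset$ and $Z\subseteq\bigcup\mathcal M$. The root is consistent.

At a consistent node, $B^*$ is eligible. So the selected item $B$, with $H=H(B)$, satisfies
$$\alpha(B)+\mu(H,Z)\le\alpha(B^*)+\mu(H^*,Z). \tag{5}$$
Every set of $\mathcal F$ that meets both $Z$ and $H^*$ contains a member of $\mathcal M$, and hence meets $X$.

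Suppose first that no free set meets both $H$ and $X$ while missing $Z$. We claim that
$$\mu(H,X)-\mu(H,Z)\le\mu(H^*,X)-\mu(H^*,Z).$$
By the preceding observation, every set contributes a nonnegative amount on the right. A set that contributes positively on the left meets $H$ and $X$ and misses $Z$. It is therefore not free, and contributes its full weight on the right too. This proves the claim. Adding it to (5) shows that $B$ is a minimizer for $X$.

Otherwise, let $S$ be a free set that meets $H$ and $X$ and misses $Z$. Let $M\in\mathcal M$ contain $S$, and pick $z\in S\cap H$.

- If $M$ misses $Z$, move to the child $(Z\cup\{z\},Y)$. It is consistent, and one more member of $\mathcal M$ meets $Z$.
- If there is some $z'\in M\cap Z$, then $S\subseteq S_{zz'}\subseteq M$, because $z'\notin S$. Move to the consistent child $(Z,Y\cup S_{zz'})$. The set $S$ is disjoint from $Y$: it lies in none of the sets forming $Y$, since it meets $H$, and it contains none of them, since it misses $Z$. So $|X\cap Y|$ increases.

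Each kind of move can occur at most $p$ times. Hence a minimizer is selected by depth $2p$. ∎

To *prune* a list of branches with a common root $u$, apply Lemma 4 with $p=kL$ and $\mathcal F=\mathcal L_u$. Use the weights $y_S$, but increase the weight of each singleton by a number exceeding $y_{\rm tot}+\max\alpha-\min\alpha$.

If the list contains a branch $B$ with $H(B)\cap X=\emptyset$, then any minimizer $\hat B$ for $X$ also has $H(\hat B)\cap X=\emptyset$. Consequently, if the list contains the branch $B$ of Lemma 3, then the pruned list contains a branch satisfying conditions 2 and 3 of that lemma. A pruned list has size at most $\rho=(2kL)^{O(kL)}$.

#### Computing the list in Step 3

The *signature* of a branch records its root, its number of edges, its set of leaves, and the map $g_P$ of each leaf-to-root path $P$. Each map is determined by its values on singletons, so there are at most $n^2\,2^{O(kL^2)}$ signatures. In Lemma 3, a branch with the same signature as $B$ automatically satisfies condition 1.

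For $j=1,\dots,n$, we generate candidate branches with $j$ edges in three ways:

- take a single edge from a reviser in $I$ to a stable vertex or an anchor;
- extend a stored branch with a stable root by one edge out of that root, to an anchor or to a stable vertex not in the branch;
- unite two stored branches that have the same root and no other common vertex.

We group the candidates by signature, prune each group, and store the survivors.

**Claim.** *If $B$ is a branch of the last component of an optimal skeleton $K$, then some stored branch $\hat B$ with the same signature makes $(K\setminus B)\cup\hat B$ an optimal skeleton, in which $\hat B$ is a branch of the last component.*

We use induction on the number of edges. We first show that $B$ can be replaced in this way by a candidate.

- If $B$ is a single edge, it is itself a candidate.
- If $B$ has several edges but only one enters its root, remove that edge. Replace the remaining branch by induction, and put the edge back.
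- If several edges enter its root, split $B$ into two branches with that root. Replace them by induction, one after the other.

In the last two cases the result is a branch of an optimal skeleton, so it meets the disjointness requirements for being a candidate. It has the signature of $B$. Now apply Lemma 3 to this skeleton and this candidate. Pruning has kept a branch satisfying all three conditions, which proves the claim.

Finally, for each anchor $r$ and each nonempty $I_0\subseteq I$, collect the stored branches with root $r$ and leaf set $I_0$ all of whose routes are good. Prune this collection once more, regardless of signatures. Let $\mathcal B$ be the union of the resulting lists. Then
$$|\mathcal B|\le(k+L)\,2^k\rho .$$

If the subproblem has a skeleton, the claim gives an optimal one whose last component is stored. That component occurs in one of the collections, and every member of this collection satisfies condition 1 of Lemma 3. By that lemma, **some optimal skeleton has a component in $\mathcal B$**. Computing $\mathcal B$ takes time $O^*(2^{O(kL^2)}\rho^{O(1)})$.

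#### The recursion

If $I=\emptyset$, we solve $(U',I)$ by applying Lemma 1 to the empty set. Otherwise, for each $B\in\mathcal B$, we remove the stable vertices of $B$ from $U'$ and its leaves from $I$. We solve the resulting subproblem recursively, with its own dual, and add $B$ to the answer. We return the cheapest outcome, or report infeasibility if there is none.

Every outcome is a completed skeleton for $(U',I)$. Its new routes are good and avoid the stable vertices of $B$. Every remaining stable voter leads either out of $U'$ or into $B$, and $B$ leads to an anchor.

Conversely, take an optimal skeleton with a component $B\in\mathcal B$, and a cheapest completion of it. Deleting the edges of $B$ leaves a completed skeleton for the smaller subproblem. By induction, the recursion finds an outcome that costs no more.

Each level serves at least one reviser, so the recursion has depth at most $k$. It therefore makes $(2kL)^{O(k^2L)}$ calls. We run it on $(U,R)$ for each of the at most $2^{kL}(k+L)!$ plans, and return the cheapest solution found. The total time is
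$$O^*\big(2^{O(k^2L\log(kL)+kL^2)}\big). \qquad ∎$$
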